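# Fully Distributed Adaptive Consensus on Directed Graphs Can Be Arbitrarily Slow

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note studies the convergence rate of the fully distributed adaptive consensus protocol of Li, Wen, Duan and Ren. For fully actuated agents with a symmetric state matrix and an undirected follower graph, every solution is shown to converge exponentially. On directed graphs no rate can be guaranteed. We consider agents made of two identical, identically tuned axes, whose closed loop has a simple real eigenvalue crossing zero nondegenerately as the gain varies. Unstable first-order agents in the plane are an example. For each such agent we construct one weighted directed graph with twelve followers on which, for every positive function $r(t)\to0$, the consensus error of some solution is not $O(r(t))$. The graph can be arbitrarily close to an undirected complete graph. The slow solutions start from specially chosen initial conditions, and the coupling weights can converge arbitrarily slowly as well.

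**Index Terms.** Multi-agent system, consensus, adaptive control, directed graph, convergence rate, lower bound.

## I. Introduction

Static consensus protocols for general linear agents are tuned with an eigenvalue of the Laplacian matrix [2], which no single agent knows. Adaptive coupling weights remove this requirement. They were first used on undirected graphs; see, e.g., [3]. Li, Wen, Duan and Ren [1] then gave an adaptive protocol that works on every directed graph rooted at the leader, and an additive variant followed in [4]. Both papers prove that the consensus error tends to zero and that the weights converge. Neither says how fast.

Exponential rates have been obtained for other adaptive laws. Hou, Zong and He [5] derive them on undirected graphs, using a law that contains an exponential function of time. See also [6] for networks with uncertain parameters and [7] for a single plant. On the negative side, adaptive systems can burst [8], and their limit parameters need not be stabilizing [9], [10]. It is also easy to see that convergence in [1] need not be uniform in the initial condition, since a tiny error takes long to excite the adaptation. None of this excludes that each solution decays exponentially, or at least like a power of $t$. We know of no earlier result that decides this question.

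This note shows that the asymptotic convergence proved in [1] cannot in general be strengthened to any rate. Take, for instance, the agents $\dot x_i=\frac12x_i+u_i$ in $\mathbf R^2$, with the identity as design matrix.

- If the follower graph is undirected, every solution converges exponentially (Theorem 1).
- There is one weighted directed graph with twelve followers on which, for every positive $r(t)\to0$, some solution has a consensus error $\xi$ with $\limsup_{t\to\infty}\|\xi(t)\|/r(t)=\infty$ (Theorem 2).

The second statement holds for all two-axis agents satisfying Assumption 2 below. The same graph serves for the protocols of [1] and [4]. The slow solutions are exceptional, and we claim nothing about typical initial conditions.

A slow solution consists of infinitely many bursts, separated by quiet periods that can be made as long as we wish. Three ideas from dynamical systems enter the construction. Each quiet period is a passage near a Hopf point on a manifold of equilibria, a situation studied in [11]. The passages are concatenated as in the construction of oscillatory motions in the Sitnikov problem [12], [13]. The stretching between passages comes from blow-up in a superlinear equation with a sign-changing coefficient, as in [14].

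The note is organized as follows. Section II collects preliminaries. Section III states the problem and treats undirected graphs. Section IV analyzes a planar model, and Section V realizes it in a network and proves the lower bound. Section VI gives extensions, and Section VII concludes.

## II. Mathematical Preliminaries

We write $\mathbf 1$ for the all-ones vector, $\otimes$ for the Kronecker product, $\|\cdot\|$ for the Euclidean norm and $\mathrm i$ for the imaginary unit. We identify $\mathbf R^2$ with $\mathbf C$, so that a complex number is also a real $2\times2$ matrix.

A graph has nodes $0,\dots,N$ and weights $a_{ij}\ge0$, where $a_{ij}>0$ means that node $i$ receives information from node $j$. Node $0$ is the leader and receives none. The follower block $\mathcal L_1$ of the Laplacian matrix has off-diagonal entries $-a_{ij}$ and row sums $a_{i0}$.

Let $\mathbb D$ be the group of the six orthogonal $2\times2$ matrices that preserve an equilateral triangle centered at the origin. The Schur orthogonality relations give, for every real $2\times 2$ matrix $S$,
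$$\sum_{U\in\mathbb D}U=0,\qquad \frac13\sum_{U\in\mathbb D}\operatorname{tr}(U^TS)\,U=S.\tag{1}$$

**Lemma 1** (McGehee [12, Theorem 1]). Let $f$ be a real analytic map near $0\in\mathbf R^2$ of the form $f(\zeta)=\zeta+(f_1(\zeta),f_2(\zeta))+O(\|\zeta\|^3)$, with $f_1,f_2$ homogeneous quadratic. Suppose that, for $\zeta_1>0$,
$$f_1(\zeta_1,0)<0,\qquad f_2(\zeta_1,0)=0,\qquad \partial f_2/\partial\zeta_2\,(\zeta_1,0)>0.$$
Then there is a sector $\{0\le\zeta_1\le d_1,\ |\zeta_2|\le d_2\zeta_1\}$, with $d_1,d_2>0$, such that the points whose forward iterates stay in the sector and tend to $0$ form the graph of a function of $\zeta_1$. This function is real analytic on $(0,d_1]$.

**Lemma 2** (Center manifold theorem [15]). Near an equilibrium of a smooth vector field there is a locally invariant $C^2$ manifold tangent to the center subspace. It contains all sufficiently close equilibria.

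## III. Problem Statement and Motivations

Consider the agents $\dot x_i=Ax_i+Bu_i$, $i=0,\dots,N$, with $u_0=0$.

*Assumption 1:* The leader has a directed path to every follower.

Let $P>0$ solve
$$AP+PA^T-2BB^T<0.\tag{2}$$
Put $K=-B^TP^{-1}$ and $\xi_i=\sum_{j=0}^Na_{ij}(x_i-x_j)$. We study the protocols
$$u_i=g_iK\xi_i,\qquad g_i=g(c_i,\xi_i^TP^{-1}\xi_i),\qquad \dot c_i=\|K\xi_i\|^2,\qquad c_i(0)\ge1,\tag{3}$$
where $g$ is smooth and $g(c,0)=c$. The protocol of [1] has $g(c,s)=c(1+s)^3$, and that of [4] has $g(c,s)=c+s$. The consensus error $\xi=[\xi_1^T,\dots,\xi_N^T]^T$ satisfies
$$\dot\xi=\big[I_N\otimes A+\mathcal L_1\operatorname{diag}(g_1,\dots,g_N)\otimes BK\big]\xi.\tag{4}$$
Under Assumption 1, $\mathcal L_1$ is invertible, so $\|\xi\|$ is comparable to $\max_i\|x_i-x_0\|$.

**Lemma 3** ([1], [4]). Under Assumption 1, and for either of the two choices of $g$ above, all solutions $(\xi,c)$ are bounded, $\xi(t)\to0$, and $c(t)$ converges.

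For any $g$, a bounded solution has $K\xi_i\in L^2$. Since $A+BK$ is Hurwitz, (4) then gives $\xi\in L^2$ and $\xi(t)\to0$. We ask whether more can be said. With symmetry, it can.

**Theorem 1.** Suppose that Assumption 1 holds, $\mathcal L_1=\mathcal L_1^T$, $A=A^T$ and $B=I$. Then $\xi(t)$ tends to zero exponentially along every bounded solution of (3), (4), with constants depending on the solution.

*Proof.* The vector $\hat\xi=(\mathcal L_1^{-1/2}\otimes I)\xi$ satisfies $\dot{\hat\xi}=S(c)\hat\xi+O(\|\xi\|^3)$, where
$$S(c)=I_N\otimes A-\mathcal L_1^{1/2}\operatorname{diag}(c)\mathcal L_1^{1/2}\otimes P^{-1}$$
is symmetric. The weights increase to a limit $c_\infty$, so $S(c(t))\ge S(c_\infty)$. Let $S(c_\infty)$ have $m$ nonnegative eigenvalues. For large $t$, the $m$ largest eigenvalues of $S(c(t))$ are nonnegative, and the others are at most $-2\gamma$ for some $\gamma>0$.

The spectral projection $\Pi(c)$ onto the first group is smooth near $c_\infty$. Hence $W_+=\|\Pi\hat\xi\|^2$ and $W_-=\|(I-\Pi)\hat\xi\|^2$ satisfy
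$$\dot W_+\ge-b(W_++W_-),\qquad \dot W_-\le-4\gamma W_-+b(W_++W_-),$$
where $b(t)=C\|\xi(t)\|^2$ is integrable and tends to zero.

Consider times after which $b<\gamma$. If $W_+>W_-$ at one such time, this inequality persists. Then $\dot W_+\ge-2bW_+$, which contradicts $\xi\to0$. Thus $W_+\le W_-$ at all these times, and $\dot W_-\le-2\gamma W_-$. ∎

The lower bound concerns the following agents.

*Assumption 2:* $A=I_2\otimes A_0$, $B=I_2\otimes B_0$ and $P=I_2\otimes P_0$. With $K_0=-B_0^TP_0^{-1}$, there is $\lambda_*>0$ such that zero is a simple eigenvalue of $A_0+\lambda_*B_0K_0$ and its only eigenvalue on the imaginary axis. The continuation $\omega(\lambda)$ of this eigenvalue to $A_0+\lambda B_0K_0$ satisfies $\omega'(\lambda_*)\ne0$.

**Remark 1.** Assumption 2 holds for every $P_0$ allowed by (2) in the following two cases.

- For the axis $\dot y=ay+u$ with $a>0$, we have $\omega(\lambda)=a-\lambda/P_0$. These agents are also covered by Theorem 1.
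- For the inverted pendulum $\ddot y=y+u$, we have $K_0=-[k_1\ k_2]$ with $k_1>1$ and $k_2>0$. The characteristic polynomial is $s^2+\lambda k_2s+\lambda k_1-1$, so $\lambda_*=1/k_1$.

## IV. A Periodically Forced Planar Model

Let $\alpha\in[3/4,1)$ and $q(\tau)=\alpha+\cos\tau$. In this section a prime denotes $d/d\tau$. For $0\le\delta\le1/10$, a *$\delta$-solution* is a $C^1$ pair $(X,Y)$ with $Y>0$ such that
$$X'=Y(q+e_1),\qquad Y'=Y(X+Ye_2),\qquad |e_1(\tau)|,|e_2(\tau)|\le\delta.\tag{5}$$
Solutions with $\delta=0$ are called *exact*. For them $s=\log Y$ satisfies
$$s'=X,\qquad s''=q(\tau)e^s.\tag{6}$$

The times in $\pi+2\pi\mathbf Z$ are called *section times*. Let $F$ be the map that advances exact solutions from one section time to the next. It is an analytic diffeomorphism from its open domain onto its image. Exact solutions are preserved by the reversal
$$(X(\tau),Y(\tau))\mapsto(-X(2\pi-\tau),\,Y(2\pi-\tau)).\tag{7}$$
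Thus $RFR=F^{-1}$, where $R(X,Y)=(-X,Y)$.

Put $Z=X-Y\sin\tau$. This variable equals $X$ at section times and changes sign under (7). With $h=1/100$, define
$$\mathcal B=\{|Z|\le h,\ 0<Y\le h\},\qquad \mathcal H=\{-h<Z<0,\ 0<Y<h/2\}.$$
Follow a $\delta$-solution that starts in $\mathcal H$ for as long as it remains in $\mathcal B$. We say that it

- *passes* if it reaches $Z=h$;
- *dies* if it stays in $\mathcal B$ forever and $Z$ has a negative limit;
- is *critical* if it stays in $\mathcal B$ forever and $Z\to0$.

**Lemma 4.** Exactly one of these three cases occurs. During the stay in $\mathcal B$, the following hold.

(a) $Z'>0$ and $\int Y\,d\tau\le4h$. If the solution does not pass, then $Z<0$ throughout and $Y\to0$.

(b) The solution passes if initially $Y\ge h/4$. It dies if and only if $Z<0$ and $Y<Z^2/16$ at some time.

(c) $Y\ge Z^2/5$ whenever $Z\ge0$.

*Proof.* In $\mathcal B$ we have $Z'=\beta Y$ and $Y'=Y(Z+\theta Y)$, where
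$$\beta=\alpha+e_1-(X+Ye_2)\sin\tau\in[\tfrac12,2],\qquad \theta=\sin\tau+e_2\in[-2,2].$$
So $Z$ increases, $\int Y\le4h$, and
$$\frac{dY}{dZ}=\frac{Z+\theta Y}{\beta},\qquad \Big|\frac{dY}{dZ}\Big|\le6h.\tag{8}$$
Hence $Y$ changes by at most $12h^2<h/8$. The solution can therefore leave only through $Z=h$, and it must do so if initially $Y\ge h/4$.

If it stays forever, then $Z$ converges to some $Z_\infty$. By (8), $Y$ also converges, and its limit is zero by integrability. Since $\log Y-\int Z$ is bounded, $Z_\infty\le0$. This proves the trichotomy and (a).

A dying solution eventually has $Y<Z^2/16$. Conversely, suppose that $Z=Z_0<0$ and $Y<Z_0^2/16$ at some time. While $Z\in[Z_0,Z_0/2]$, (8) shows that $Y$ decreases and that $dY/dZ\le Z/4$. To reach $Z_0/2$, the variable $Y$ would have to drop by at least $3Z_0^2/32$, which is impossible. This proves (b).

For $Z\ge0$, (8) gives $dY/dZ\ge Z/2-4Y$. Integrating from $Z=0$ yields $Y\ge e^{-4h}Z^2/4$, which proves (c). ∎

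**Lemma 5.** There are $h_1\in(0,h)$ and an analytic function $\Phi:(0,h_1]\to(0,h/2)$, with $\Phi(X)=O(X^2)$, that have the following property. An exact solution starting at a section time from $(-X,Y)\in\mathcal H$, with $X\le h_1$, dies if $Y<\Phi(X)$, is critical if $Y=\Phi(X)$, and passes if $Y>\Phi(X)$.

*Proof.* Fix $X$. By Lemma 4, the dying and the passing values of $Y$ form disjoint nonempty open subsets of $(0,h/2)$. So a critical value exists. It remains to show that, for small $X$, this value is unique, analytic in $X$ and $O(X^2)$.

Put $y=\sqrt Y$. Then $X'=qy^2$ and $y'=Xy/2$, so near the origin $F$ is the analytic map
$$(X,y)\mapsto(X,y)+2\pi(\alpha y^2,\,Xy/2)+O(\|(X,y)\|^3).$$
In the coordinates $\zeta_1=-X$ and $\zeta_2=y+X/\sqrt{2\alpha}$, its quadratic part is
$$f_1=-2\pi\alpha y^2,\qquad f_2=\pi\sqrt{2\alpha}\,y\,\zeta_2,\qquad\text{where } y=\zeta_2+\zeta_1/\sqrt{2\alpha}.$$
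Thus Lemma 1 applies.

Along a critical solution, integrate (8) from $Z=Y=0$. This first gives $Y=O(Z^2)$, hence $\beta=\alpha+O(|Z|)$, and then
$$Y=\frac{Z^2}{2\alpha}\big(1+O(|Z|)\big),$$
with uniform constants. At section times, therefore, $\zeta_1$ decreases to zero and $\zeta_2=O(\zeta_1^2)$. If $h_1$ is small, all iterates lie in the sector of Lemma 1, so the initial point lies on the analytic graph given there. ∎

By (7), the exact solution through $(X,\Phi(X))$ emerges from the origin as $\tau\to-\infty$. The next lemma shows that some of these solutions return to $\mathcal H$, on both sides of the critical curve.

**Lemma 6.** If $\alpha$ is sufficiently close to $1$, there are an integer $k\ge1$ and a compact interval $J\subset(0,h_1)$, with endpoints $X_d$ and $X_p$, such that $F^{2k}(X,\Phi(X))$ is defined and lies in $\mathcal H$ for all $X\in J$. The exact solution starting there dies for $X=X_d$ and passes for $X=X_p$.

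*Proof. Step 1: one of the emerging solutions blows up.* Choose $\alpha$ so that
$$(1-\alpha)T_1<h/4,\qquad T_1=(4/h)\log(5/h^2).$$
Integrating (8) from $Z=Y=0$, as in Lemma 4, shows that each emerging solution reaches $Z=h$ with $h^2/5\le Y\le6h^2$. At that time $s'\ge h/2$.

While $Y\le1$ we have $s''\ge-(1-\alpha)$. Hence $s'>h/4$ until $Y$ reaches $1$, which takes time at most $T_1$. The first time at which $Y=1$ therefore depends continuously on $X\in(0,h_1]$. It tends to infinity as $X\to0$, because the origin is an equilibrium. So for some $X$ this time is congruent to $-\pi/2$ modulo $2\pi$.

During the next $\pi$ time units $s''\ge\frac34e^s$, and thus $s'^2\ge\frac32(e^s-1)$. This solution blows up within time
$$\int_0^\infty\Big(\tfrac32(e^s-1)\Big)^{-1/2}ds=\pi\sqrt{2/3}<\pi.$$

*Step 2: nearby solutions are thrown back.* Let $k$ be the least integer for which $F^k(X,\Phi(X))$ is undefined for some $X\in(0,h_1]$. These $X$ form a closed set bounded away from zero. Let $X_1$ be its least element. Then
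$$\Gamma(X)=F^k(X,\Phi(X)),\qquad 0<X<X_1,$$
is a regular analytic curve in $\{Y>0\}$. It tends to the origin as $X\to0$. Its first coordinate is positive for small $X$, since the solution then stays in $\mathcal B$ for $k$ periods.

We claim that this coordinate tends to $-\infty$ as $X\uparrow X_1$. Shift the last period to $[-\pi,\pi]$. By the minimality of $k$, the data $s(-\pi),s'(-\pi)$ converge as $X\uparrow X_1$. Suppose that $s'(\pi)\ge-C$ along a sequence, and let $\pm\tau_q$ be the zeros of $q$ in $(-\pi,\pi)$.

- On $[-\pi,-\tau_q]$, $s$ is concave and so bounded above. By (6), $s$ and $s'$ are bounded there.
- On $[-\tau_q,\tau_q]$, $s$ is convex and $s''\le2e^s$. Multiplying by $s'$ and integrating where $s'\ge0$ gives $s'(\tau_q)\le C_1+2e^{s(\tau_q)/2}$.
- On $[\tau_q,\pi]$, $s$ is concave, so $s'\ge-C$ and $s\ge s(\tau_q)-C\pi$. Integrating (6) gives $s'(\tau_q)+C\ge C_2e^{s(\tau_q)}$ with $C_2>0$.

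The last two estimates bound $s(\tau_q)$ and $s'(\tau_q)$ from above. Convexity and concavity then bound $s$ from above on $[-\pi,\pi]$, and (6) bounds $|s|$ and $|s'|$. So the solution with $X=X_1$ exists on the whole period. This contradiction proves the claim.

*Step 3: the curve crosses its mirror image.* The first coordinate of $\Gamma$ is analytic, so it changes sign at an isolated zero $X_0$. The curves $\Gamma$ and $R\Gamma$ meet at $\Gamma(X_0)$. We show that $\Gamma$ has points on both sides of $R\Gamma$ arbitrarily near this point.

If the tangent there is not parallel to the $X$-axis, the two arcs are $X=\psi(Y)$ and $X=-\psi(Y)$, where $\psi$ changes sign. The assertion follows.

Otherwise the arcs are $Y=\psi(X)$ and $Y=\psi(-X)$. Their difference is odd and analytic, so the assertion follows unless $\psi$ is even. In that case, parametrize $\Gamma$ by arc length as $\hat\Gamma(l)$, $l\in(-l_0,\infty)$, with $\hat\Gamma(0)=\Gamma(X_0)$. Analytic continuation gives $\hat\Gamma(l)=R\hat\Gamma(-l)$ for $0\le l<l_0$. So $\hat\Gamma(l)$ tends to the origin as $l\uparrow l_0$. This contradicts $Y>0$ if $l_0$ is finite, and Step 2 if $l_0=\infty$.

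Finally, reversibility gives $F^k(R\Gamma(X))=(-X,\Phi(X))$. Thus $F^k$ maps a neighborhood of $\Gamma(X_0)$ diffeomorphically into $\mathcal H$. It takes the two sides of $R\Gamma$ to the two sides of the critical curve. By Lemma 5, suitable $X_d$ and $X_p$ exist arbitrarily near $X_0$. ∎

Fix $\alpha$, $k$ and $J$ as in Lemma 6. Let $M-1$ be the largest value of $|X|$ or $Y$ along those exact solutions during the $2k$ periods. From now on, $\delta$-solutions are understood to be defined for as long as $|X|,Y\le M$.

**Lemma 7.** There are $\delta>0$ and $T>0$ with the following property. Suppose that a $\delta$-solution starts in $\mathcal H$ at time $\tau_0$, stays in $\mathcal B$ until a section time $\tau_*\ge\tau_0+T$, and has $X(\tau_*)\in J$. Then $|X|,Y<M$ on $[\tau_*,\tau_*+4\pi k]$, and the solution is in $\mathcal H$ at the end of this interval. From there it dies if $X(\tau_*)=X_d$, and passes if $X(\tau_*)=X_p$.

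*Proof.* By Lemma 4, dying and passing are both detected in finite time by strict inequalities. So Lemma 6 and Gronwall's inequality give $\delta_1>0$ such that the conclusions hold whenever $\delta\le\delta_1$ and
$$|Y(\tau_*)-\Phi(X(\tau_*))|\le\delta_1.\tag{9}$$

Suppose that (9) fails along a sequence with $\delta\to0$ and $\tau_*-\tau_0\to\infty$. Shift $\tau_*$ to $\pi$. A subsequence converges locally uniformly to a solution of (5), with $e_1=e_2=0$, on $(-\infty,\pi]$. This limit lies in the closure of $\mathcal B$, has $X(\pi)\in J$, and satisfies Lemma 4(c). In particular $Y>0$, $Z$ increases, and $Y$ is integrable.

Consider the limit of $Z$ as $\tau\to-\infty$. It cannot be positive, by Lemma 4(c) and the integrability of $Y$. It cannot be negative, since $Y$ would then be unbounded in backward time. So $Z\to0$ and, by (8), $Y\to0$ and $Y(\pi)\le6h^2$. The reversal (7) of this solution is therefore critical. Lemma 5 gives $Y(\pi)=\Phi(X(\pi))$, a contradiction. ∎

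## V. Arbitrarily Slow Consensus on a Directed Graph

Let Assumption 2 hold. Take $\alpha$, $M$ and $\delta$ from Section IV, and put
$$\epsilon=\delta/(20M),\qquad \kappa=-\operatorname{sign}\omega'(\lambda_*).$$
For a small $\sigma>0$, define
$$p_1=\sigma(-1+\mathrm i\kappa\epsilon),\qquad p_2=\sigma(2-\mathrm i\kappa\epsilon),$$
$$V_1=\operatorname{diag}\big(\sqrt{6+\kappa(\alpha+1)},\ \sqrt{6+\kappa(\alpha-1)}\big),\qquad V_2=\sqrt3\,I_2.$$
Index twelve followers by $(i,U)\in\{1,2\}\times\mathbb D$, and set
$$\mathcal L_1=\frac{\lambda_*}2\Big(I_{12}-\frac1{24}\mathbf 1\mathbf 1^T-E\Big),\qquad E_{(i,U),(j,\tilde U)}=\frac13\operatorname{tr}\big(\tilde U^TUV_ip_jV_j^{-1}\big).\tag{10}$$
By (1), $E\mathbf 1=0$. So for small $\sigma$, (10) defines a graph satisfying Assumption 1. Every follower hears the leader with weight $\lambda_*/4$, and every other follower with weight $\lambda_*/48+O(\sigma)$.

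By Assumption 2, for small $\sigma>0$ the matrix $A_0+\frac{\lambda_*}{1-\sigma}B_0K_0$ has no eigenvalue on the imaginary axis. Fix such a $\sigma$. The graph does not depend on $g$.

The next lemma shows that this network contains the model of Section IV.

**Lemma 8.** For each $g$ there is a continuous family of initial conditions of (3), (4), indexed by $Y_0\in I_0=[h^2/100,\,h/3]$, with the following properties. Along the solutions there are variables $X,Y,\nu$ and a new time $\tau$, depending continuously on $(t,Y_0)$, with $(\tau,X,Y)=(\pi,-h/2,Y_0)$ at $t=0$. As long as $|X|,Y\le M$:

(a) $(X,Y)$ is a $\delta$-solution in the time $\tau$;

(b) $\nu>0$ and $-\delta Y\le d(\log\nu)/d\tau\le0$;

(c) $(\xi,c)$ is bounded and $\|\xi\|\ge C_0\nu\sqrt Y$ for a constant $C_0>0$;

(d) $0<\dot\tau\le1$, and $\tau\to\infty$ if $t\to\infty$.

*Proof. Step 1: an invariant subspace.* Let $A_0$ have size $n_0$. Consider states of the form
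$$\xi_{(i,U)}=(UV_i\otimes I)z_i,\qquad c_{(i,U)}=c_i,\qquad z_i\in\mathbf R^2\otimes\mathbf R^{n_0}=\mathbf C^{n_0}.$$
Since $U$ is orthogonal, the gains $g_{(i,U)}$ and the rates $\dot c_{(i,U)}$ do not depend on $U$. By (1),
$$\sum_{\tilde U}E_{(i,U),(j,\tilde U)}\tilde U=UV_ip_jV_j^{-1}.$$
Hence these states form an invariant subspace, on which
$$\dot z_i=A_0z_i+\frac{\lambda_*}2B_0K_0\Big(g_iz_i-\sum_{j=1}^2p_jg_jz_j\Big),\qquad \dot c_i=\|(V_i\otimes K_0)z_i\|^2.\tag{11}$$
As $g_i=c_i+O(\|z\|^2)$, we have $\dot z=H(c)z+O(\|z\|^3)$ with the complex matrices
$$H(c)=I_2\otimes A_0+\Lambda(c)\otimes B_0K_0,\qquad \Lambda(c)=\frac{\lambda_*}2(I_2-\mathbf 1p^T)\operatorname{diag}(c_1,c_2).$$

*Step 2: the critical mode.* Let $c_*=\frac2{1-\sigma}\mathbf 1$. Since $p_1+p_2=\sigma$, the eigenvalues of $\Lambda(c_*)$ are $\lambda_*$ and $\lambda_*/(1-\sigma)$. The first has right eigenvector $\mathbf 1$ and left eigenvector $p^T/\sigma$.

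Thus $H(c_*)$ has a simple zero eigenvalue and no other on the imaginary axis. The eigenvector is $\mathbf 1\otimes v$, where $v$ is a real null vector of $A_0+\lambda_*B_0K_0$. Since $\omega'(\lambda_*)\ne0$, we have $K_0v\ne0$, and we normalize $\|K_0v\|=1$.

Let $w(c)=\mu(c)+\mathrm i\nu(c)$ continue this zero eigenvalue. First-order perturbation theory gives
$$\frac{\partial w}{\partial c_i}(c_*)=-2\kappa\chi\,\frac{p_i}\sigma,\qquad \chi=\frac{|\omega'(\lambda_*)|\,\lambda_*(1-\sigma)}4.\tag{12}$$
The numbers $p_1,p_2$ are linearly independent over $\mathbf R$, so $c\mapsto w(c)$ is a local diffeomorphism.

Decompose $z$ along the spectral subspaces of $H(c)$, smoothly in $c$. Let $\eta\in\mathbf C$ be the coefficient of the eigenvector continuing $\mathbf 1\otimes v$. By Lemma 2, (11) has a center manifold at $(0,c_*)$, parametrized by $(\eta,c)$. On it the remaining components of $z$ vanish when $\eta=0$, and their derivative vanishes at $(0,c_*)$. So on this manifold, for $|\eta|\le\varrho$ and $\|c-c_*\|\le\varrho$ with $\varrho$ small,
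$$z=\eta\big(\mathbf 1\otimes v+O(\varrho)\big),\qquad \dot\eta=\big(w+O(|\eta|^2)\big)\eta.\tag{13}$$

Put $\tau=2\arg\eta$, continued along solutions. By (11) and (13),
$$\dot c_1=|\eta|^2\big(6+\kappa q(\tau)+O(\varrho)\big),\qquad \dot c_2=|\eta|^2\big(3+O(\varrho)\big).\tag{14}$$
Together with (12), this yields
$$\dot\mu=2\chi|\eta|^2\big(q+O(\varrho)\big),\qquad \dot\nu=-2\chi|\eta|^2\big(\epsilon(3+\kappa q)+O(\varrho)\big).\tag{15}$$
Note that $1\le3+\kappa q\le5$. For small $\varrho$ we therefore have $\dot\nu\le-\chi\epsilon|\eta|^2$.

*Step 3: rescaling.* Define
$$X=\mu/\nu,\qquad Y=\chi|\eta|^2/\nu^2.$$
For a small $\nu_0\in(0,\varrho)$, start on the center manifold with
$$w(c(0))=\nu_0(-h/2+\mathrm i),\qquad \eta(0)=\mathrm i\,\nu_0\sqrt{Y_0/\chi}.$$
Then $c(0)\to c_*$ as $\nu_0\to0$, so $c_i(0)\ge1$.

While $|X|,Y\le M$ and the solution is in the $\varrho$-neighborhood, (15) gives $-C\nu^2\le\dot\nu\le-\chi\epsilon|\eta|^2$. Hence
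$$\frac1{\nu_0^{-1}+Ct}\le\nu\le\nu_0,\qquad |\eta|\le\nu_0\sqrt{M/\chi},\qquad \int|\eta|^2dt\le\frac{\nu_0}{\chi\epsilon}.\tag{16}$$
By (14) and (16), if $\nu_0$ is small enough, the solution cannot reach the boundary of that neighborhood while $|X|,Y\le M$.

From (13), $\dot\tau=2\nu(1+O(\nu Y))$. With (16), this proves (d). Statement (c) follows from (13). Dividing (13) and (15) by $\dot\tau$ gives (5) with
$$e_1=\epsilon X(3+\kappa q)+O(\varrho),\qquad e_2=2\epsilon(3+\kappa q)+O(\varrho),$$
and also $d(\log\nu)/d\tau=-Y\big(\epsilon(3+\kappa q)+O(\varrho)\big)$. Since $\epsilon=\delta/(20M)$ and $M\ge1$, statements (a) and (b) hold for small $\varrho$. ∎

We can now prove the main result.

**Theorem 2.** Suppose that Assumption 2 holds, and let the graph be given by (10), with any sufficiently small $\sigma>0$. Then, for every protocol (3) and every function $r:[0,\infty)\to(0,\infty)$ with $r(t)\to0$, there is a bounded solution $(\xi,c)$ such that $\xi(t)\to0$ and
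$$\limsup_{t\to\infty}\frac{\|\xi(t)\|}{r(t)}=\infty.$$
Its initial condition lies on a compact arc that does not depend on $r$.

*Proof.* We use the family of Lemma 8. We construct nested compact intervals $I_m$ and increasing section times $\tau_m$ with the following property.

$(\mathrm P_m)$ For all $Y_0\in I_m$, the solution satisfies $|X|,Y<M$ up to $\tau_m$ and is in $\mathcal H$ at $\tau_m$. From there it dies for one endpoint of $I_m$ and passes for the other.

By Lemma 4(b), $(\mathrm P_0)$ holds with $\tau_0=\pi$. Suppose that $(\mathrm P_m)$ holds, and put
$$b_m=\frac{C_0\min J}{2\sqrt5}\,\min_{Y_0\in I_m}\nu(\tau_m)>0.$$
Choose a section time $\tau_*\ge\tau_m+T$ so large that the passing endpoint has reached $Z=h$ before $\tau_*$, and
$$r(t)\le\frac{b_m}{m+1}\qquad\text{for all }t\ge\tau_*-\pi.\tag{17}$$

For $Y_0\in I_m$, follow the solution from $\tau_m$ and stop it when it reaches $Z=h$. Let $\bar Z(Y_0)$ be the stopped value of $Z$ at $\tau_*$. Since $Z'>0$ at the exit, $\bar Z$ is continuous. It is negative at one endpoint of $I_m$ and equals $h$ at the other. So there is a compact interval $I_{m+1}\subset I_m$ that $\bar Z$ maps onto $J$, endpoints to endpoints.

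For $Y_0\in I_{m+1}$, the solution stays in $\mathcal B$ on $[\tau_m,\tau_*]$ and has $X(\tau_*)\in J$. Lemma 7 gives $(\mathrm P_{m+1})$ with $\tau_{m+1}=\tau_*+4\pi k$.

The error at $\tau_*$ has a lower bound that does not depend on the length of the wait. Indeed, Lemma 4(a) and Lemma 8(b) give
$$\nu(\tau_*)\ge e^{-4h\delta}\nu(\tau_m)\ge\nu(\tau_m)/2,$$
and Lemma 4(c) gives $Y(\tau_*)\ge(\min J)^2/5$. Let $t_m$ be the original time corresponding to $\tau_*$. Then $t_m\ge\tau_*-\pi$ by Lemma 8(d). Lemma 8(c) and (17) yield
$$\|\xi(t_m)\|\ge b_m\ge(m+1)\,r(t_m).\tag{18}$$

Take $Y_0\in\bigcap_mI_m$. The corresponding solution satisfies $|X|,Y<M$ forever. It is therefore bounded, and $\xi(t)\to0$ as noted after Lemma 3. It satisfies (18) for all $m$, and $t_m\to\infty$. ∎

**Remark 2.** As $\sigma\to0$, the follower graph tends to the undirected complete graph with equal weights. For the first-order agents of Remark 1 and the protocols of [1] and [4], every solution on that graph converges exponentially by Theorem 1. So an arbitrarily small asymmetry of the weights can remove every rate guarantee.

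**Remark 3.** The upper limit in Theorem 2 cannot be replaced by a lower limit, because $\xi\in L^2$. The proof uses the dihedral symmetry of the weights, and the slow solutions lie in a proper invariant subspace. By continuous dependence, any finite number of their bursts and quiet periods is reproduced on an open set of initial conditions.

## VI. Extensions to the Coupling Weights and to Multiple Leaders

The convergence of the weights and the square integrability of the error cannot be quantified either.

**Corollary 1.** In the setting of Theorem 2, the following hold.

(a) For every positive $r(t)\to0$, some bounded solution satisfies $\limsup_{t\to\infty}(c_i(\infty)-c_i(t))/r(t)=\infty$ for every follower $i$.

(b) For every positive continuous $W(t)\to\infty$, some bounded solution satisfies $\int_0^\infty W\|\xi\|^2dt=\infty$.

*Proof.* Along the solutions of Theorem 2, $\|\dot\xi\|\le C\|\xi\|$, so $\int_t^{t+1}\|\xi\|^2\ge C_1\|\xi(t)\|^2$ with $C_1>0$. Also $\dot c_i\ge C_2\|\xi\|^2$ with $C_2>0$, by (13) and (14). For (a), apply Theorem 2 to $\sqrt r$. For (b), apply it to $(\inf_{s\ge t}W(s))^{-1/2}$. ∎

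**Remark 4.** The lower bound also applies to the containment result [1, Theorem 2]. Replace the leader by several leaders with the same initial state, and divide each weight $a_{i0}$ among them. Equations (3) and (4) are unchanged, and the largest distance from a follower to the convex hull of the leaders is comparable to $\|\xi\|$.

## VII. Conclusion

For two-axis agents satisfying Assumption 2, one weighted directed graph with twelve followers admits solutions of the adaptive protocol of [1] that violate any prescribed decay rate. Thus, under the hypotheses of [1], asymptotic convergence cannot be improved to a rate valid for all solutions. For fully actuated agents with a symmetric state matrix, undirected follower graphs give exponential convergence of every solution.

It remains open whether arbitrarily slow convergence occurs for scalar agents or integrator chains, and whether it can persist on an open set of graph weights.
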